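\documentclass[12pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{Multiscale Kernel Assisted Learning for Personalized Dose Finding:\\ Inference and the Exact Minimax Rate with Many Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An individualized dose rule turns a patient's characteristics into a dose, and its coefficients show which characteristics matter. Zhu, Lu, Kosorok and Song (2020) proposed kernel assisted learning for inference on these coefficients. Their limit theorem treats a fixed number $d$ of covariates, and its rate deteriorates with each one. In this article, we construct a multiscale kernel estimator whose coordinates are asymptotically normal at the rate of a problem without covariates. If the mean outcome has smoothness $s>2$ in the dose, this holds whenever $d=o(n^{(s-2)/(s-1)})$, with no sparsity and with a possibly misspecified class of rules. For randomized trials we show that this threshold is sharp, and we determine the minimax error for a coefficient on both sides of it, including the logarithmic factor. With four derivatives, the error is of order $n^{-1/3}+d/\{n\log^{3/2}(e+d/n^{2/3})\}$. The limit theorem also covers observational studies under a product condition on two working models.
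\end{abstract}

\section{Introduction}

For drugs such as warfarin, the appropriate dose depends on many clinical and genetic variables. A convenient rule gives the dose $g(\beta^Tx)$ to a patient with covariates $x\in\mathbb R^d$, where the link $g$ keeps the dose in a safe range. Let $\beta^*$ maximize the mean outcome among these rules. To decide whether a variable belongs in the rule, one needs a confidence interval for its coefficient.

Much of the work on learning dose rules bounds the loss in mean outcome and does not provide such intervals \cite{CZK,KZ,AFX}. Zhu et al.\ \cite{ZLKS} addressed inference by maximizing an integrated Nadaraya--Watson estimator with bandwidths $h_x$ and $h_a$. For fixed $d$ and four bounded derivatives, their Theorem 2 states a normal limit for $(nh_x^dh_a^3)^{1/2}(\hat\beta-\beta^*)$. This is the normalization for a derivative at one point in $d+1$ variables. Balancing it against the bias gives $n^{-3/(d+9)}$.\footnote{The statement in \cite{ZLKS} has no condition that removes the bias. Its proof also identifies the double integral of a covariance that vanishes off the diagonal with the integral along the diagonal. We do not use that theorem.}

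It is known that averaging over covariates can remove a factor such as $h_x^d$ \cite{Newey,KMMS,CL,BK}. The closest result of this kind is by Kallus and Uehara \cite{KU}, who estimate the gradient of the value at a given rule, doubly robustly, with variance of order $(nh^3)^{-1}$. For fixed $d$ and $s$ derivatives, it leads one to expect the rate $n^{-(s-1)/(2s+1)}$ for locating the peak of a curve \cite{Muller}. It does not say how many covariates the rule may contain.

High-dimensional inference for binary treatment rules has been developed under sparsity \cite{Liang,WWF}. Without sparsity, Lin et al.\ \cite{Lin} obtain root-$n$ inference for smooth estimating equations when $d^{3/2}$ is small relative to $n$. Taylor expansions combined with sample splitting give optimal rates for known smooth functionals of a high-dimensional parameter \cite{KL,CK}. These results do not apply to dose finding, where the estimating equation involves the derivative of an unknown regression function. The difficulty is substantial. Take $s=4$, $d=n^{2/3}$, and the bandwidth $h=n^{-1/9}$ required for an error of $n^{-1/3}$. Then $d/(nh^3)=1$, so the noise in the kernel gradient does not even tend to zero in Euclidean norm.

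We show that the rate $n^{-1/3}$ is nevertheless attainable for each coefficient at this dimension, and at no dimension of larger order. In general, we prove asymptotic normality for $d=o(n^{(s-2)/(s-1)})$. For randomized trials we find the exact minimax rate for all $d\le n^{1-\eta_0}$, where $\eta_0>0$ is arbitrary. To our knowledge, neither the threshold nor the rate was known.

Several tools are borrowed. Our pseudo-outcomes are local polynomial versions of those in \cite{KU}, and we use independent folds in a Taylor expansion as in \cite{KL}. Truncating products by their total resolution is Smolyak's idea \cite{Smolyak}; a related truncation is used for higher-order influence functions \cite{Robins}. Gaining a logarithm by polynomial approximation follows \cite{LNS,CaiLow}. The lower bound uses the second moment method for mixtures \cite{IS}, applied here to a posterior distribution.

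Section 2 describes the setting and the estimator. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the appendix.

\section{Method}

\subsection{Problem Setting}

We observe $n$ independent copies of $O=(X,A,Y)$, with covariates $X\in\mathbb R^d$, dose $A\in[0,1]$ and outcome $Y$. Larger outcomes are better. Both $d$ and the law of $O$ may depend on $n$. Let $m(x,a)=E(Y\mid X=x,A=a)$, and let $p(a\mid x)$ be the conditional density of the dose. Under consistency, no unmeasured confounding and positivity, the value of the rule $g(\beta^Tx)$ is
\[
V(\beta)=E\,m\{X,g(X^T\beta)\}.
\]
The target $\beta^*$ maximizes $V$ over $\Theta=\{\|\beta\|\le R_0\}$, where $R_0$ is fixed. The best unrestricted rule need not have this form.

Fix $s>2$ and put
\[
r=\lceil s\rceil-1,\qquad \gamma=\frac{s-1}{2s+1},\qquad \epsilon_n=(d/n)^\gamma,\qquad d_n=n^{(s-2)/(s-1)}.
\]
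For a function of one variable, $|f|_s$ is the sum of $\max_{q\le r}\sup|f^{(q)}|$ and the $(s-r)$-H\"older constant of $f^{(r)}$. The link $g:\mathbb R\to(0,1)$ is known, with $|g|_s<\infty$ and $\dot g>0$; the logistic link qualifies. We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_q$ for $L^q$ norms of random variables.

\subsection{Method}

Let $\hat m$ and $\hat p$ be working models fitted on independent data. In a randomized trial we take $\hat p=p$ and $\hat m=0$.

For an interval $I$, let $\Pi_I(a,a')$ be the kernel of the orthogonal projection of $L^2(I)$ onto polynomials of degree at most $r$. We regard it as a polynomial in $a$ that vanishes when $a'\notin I$. Given $t\in\mathbb R$ and $0<w\le1$, let $I\subset[0,1]$ be the interval of length $w$ whose midpoint is nearest to $g(t)$. For $0\le q\le r$, put $W_{q,w}(t,a)=\partial_t^q\Pi_I\{g(t),a\}$, holding $I$ fixed while differentiating. The pseudo-outcome
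\[
\Gamma_{q,w}(O,t)=W_{q,w}(t,A)\frac{Y-\hat m(X,A)}{\hat p(A\mid X)}+\int_0^1W_{q,w}(t,a)\hat m(X,a)\,da
\]
estimates $\partial_t^qm\{X,g(t)\}$. There is no smoothing over $X$.

Fix $\eta>0$ and choose a bandwidth $h$ with
\begin{equation}\label{band}
\epsilon_n\le h\le n^{-\eta}.
\end{equation}
Let $J\ge0$ be the least integer for which $b=2^Jh$ satisfies $nb^{2s+1}\ge d$. Put $h_j=2^{-j}b$ for $j\ge0$, so that $h_J=h$. The bandwidth $b$ is suited to the whole vector $\beta^*$, and $h$ to one coordinate. Also put
\[
b_0=n^{-\eta/10},\qquad \alpha=\min(1,s-2),\qquad M=\lceil10s/(\alpha\eta)\rceil.
\]
We split the sample into a fixed number of equal folds. In each update below, $\Pn$ is the average over a fold that has not been used before.

\paragraph{Step 1: pilot estimator.}
Let $\Gamma^\circ$ denote $\Gamma$ with $Y$ clipped to $[-1/b_0,1/b_0]$. Let $\beta^{(0)}$ maximize $\Pn\Gamma^\circ_{0,b_0}(O,X^T\beta)$ over a minimal $n^{-1}$-net of $\Theta$. Set
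\[
\hat H=-\Pn\{XX^T\Gamma^\circ_{2,b_0}(O,X^T\beta^{(0)})\},\qquad G=\hat H^{-1},
\]
with $G=I_d$ if $\hat H$ is singular. Iterate
\[
\beta^{(i+1)}=\beta^{(i)}+G\,\Pn\{X\Gamma_{1,b}(O,X^T\beta^{(i)})\}
\]
and put $\tilde\beta=\beta^{(M)}$.

\paragraph{Step 2: multiscale correction.}
The error $\delta=\beta^*-\tilde\beta$ is a fixed point of $v\mapsto v+G\nabla V(\tilde\beta+v)$. On one fold, we estimate the Taylor coefficients of this map at all resolutions. For $0\le q<r$ and $0\le j\le J$, let
\[
\hat D_{q,j}[v_1,\dots,v_q]=\frac1{q!}G\,\Pn\Big\{X\,\Gamma_{q+1,h_j}(O,X^T\tilde\beta)\prod_{i=1}^qX^Tv_i\Big\}+1\{q=1\}v_1 .
\]
Put $\hat T_{q,j}=\hat D_{q,j}-\hat D_{q,j-1}$, with $\hat D_{q,-1}=0$. A formal variable $z$ records the resolution. Starting from $U^{(0)}=0$, define polynomials with coefficients in $\mathbb R^d$ by
\begin{equation}\label{rec}
U^{(i+1)}(z)=\sum_{q=0}^{r-1}\sum_{j=0}^Jz^j\,\hat T_{q,j}\big[U^{(i)}_1(z),\dots,U^{(i)}_q(z)\big].
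\end{equation}
Here $U_1^{(i)},\dots,U_{r-1}^{(i)}$ are copies of $U^{(i)}$ computed on disjoint sets of folds, and the $\hat T_{q,j}$ use one further fold. Write $[U]_N$ for the sum of the coefficients of $z^0,\dots,z^N$. The estimator is
\[
\hat\beta=\tilde\beta+[U^{(M)}]_J .
\]
A product is thus kept only if the resolutions of its factors add up to at most $J$. When one factor uses a very small bandwidth, the others must use large ones.

\subsection{Computational Details}

The maps $\hat T_{q,j}$ need not be stored, since they are evaluated through inner products. Everything after $\beta^{(0)}$ takes time polynomial in $n$ and $d$. The initial net search is exponential in $d$. It may be replaced by any independent estimator with Euclidean error $O_p(b_0)$.

Let $B$ be a matrix whose columns are the contrasts of interest. To estimate the covariance of $B^T\hat\beta$, use the fold that supplies the $\hat T_{q,j}$ in the last update of \eqref{rec}. Let $\hat\Sigma_B$ be the sample covariance of $B^TGX\Gamma_{1,h}(O,X^T\tilde\beta)$ on that fold, divided by the size of the fold.

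\section{Theoretical Results}

In the following assumptions, $L\ge1$ does not depend on $n$ or $d$.

\begin{assumption}\label{A1}
$|m(x,\cdot)|_s\le L$ for all $x$, $E(Y^4\mid X,A)\le L$, and $\Var(Y\mid X,A)\ge1/L$.
\end{assumption}
\begin{assumption}\label{A2}
$1/L\le p(a\mid x)\le L$ for all $x$ and $a\in[0,1]$.
\end{assumption}
\begin{assumption}\label{A3}
$\|X^Tv\|_q\le L\sqrt q\,\|v\|$ for all $v\in\mathbb R^d$ and $q\ge1$.
\end{assumption}
\begin{assumption}\label{A4}
$\|\beta^*\|\le R_0-1/L$, and $V(\beta^*)-V(\beta)\ge\|\beta-\beta^*\|^2/L$ for all $\beta\in\Theta$.
\end{assumption}
\begin{assumption}\label{A5}
$|\hat m|\le L$ and $1/L\le\hat p\le L$. Put
\[
\zeta=(\hat m-m)(1-p/\hat p),\qquad \omega(x)=\sup_{|a-a'|\le h}|\zeta(x,a)-\zeta(x,a')|.
\]
With probability tending to one, the working models satisfy $\|\omega(X)\|_2\le Lh^s$.
\end{assumption}

Assumptions \ref{A1}--\ref{A3} require no smoothness in $x$, no smoothness of $p$ and no density for $X$. Discrete covariates therefore need no stratification. The moment conditions are stronger than those stated in \cite{ZLKS}; Assumption \ref{A3} says that $X$ is sub-Gaussian. For a fixed law, Assumption \ref{A4} amounts to a unique interior maximizer with a nonsingular Hessian. Assumption \ref{A5} holds automatically in a randomized trial, where $\zeta=0$.

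The first two theorems hold along every sequence of dimensions and laws that satisfies the assumptions.

\begin{theorem}\label{T1}
Under Assumptions \ref{A1}--\ref{A5} and \eqref{band}, for any deterministic unit vectors $v=v_n$,
\[
v^T(\hat\beta-\beta^*)=O_p\{h^{s-1}+(nh^3)^{-1/2}\}.
\]
In particular, if $d=O(d_n)$ and $h=\max\{\epsilon_n,n^{-1/(2s+1)}\}$, the error is $O_p(n^{-\gamma})$.
\end{theorem}

\begin{theorem}\label{T2}
Suppose in addition that $\epsilon_n/h\to0$ and $nh^{2s+1}\to0$. Let $B$ be deterministic, with a fixed number of orthonormal columns. Then
\[
\hat\Sigma_B^{-1/2}B^T(\hat\beta-\beta^*)\to N(0,I)
\]
in distribution. The eigenvalues of $nh^3\hat\Sigma_B$ are bounded away from zero and infinity in probability.
\end{theorem}

The two additional conditions on $h$ are compatible exactly when $d=o(d_n)$. The resulting confidence intervals then have length exceeding $n^{-\gamma}$ by a factor that may diverge arbitrarily slowly. For fixed $d$, taking $B=I_d$ gives the joint limit of all coefficients with normalization $(nh^3)^{1/2}$.

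Next we show that the threshold $d_n$ cannot be improved, and we find the best rate beyond it. Consider randomized trials, so that estimators may use $p$. Let $\mathfrak M(n,d)$ be the infimum of those $t$ for which some estimator $\check\beta_1$ satisfies $P(|\check\beta_1-\beta_1^*|>t)\le1/4$ under every law obeying Assumptions \ref{A1}--\ref{A4}.

\begin{theorem}\label{T3}
Fix $\eta_0\in(0,1)$, and let $L$ exceed a constant that depends only on $s$, $g$ and $R_0$. For all large $n$, uniformly over $1\le d\le n^{1-\eta_0}$,
\[
\mathfrak M(n,d)\asymp n^{-\gamma}+\left\{\frac{(d/n)^\gamma}{\sqrt{\log(e+d/d_n)}}\right\}^{s-1}.
\]
In particular, the rate $n^{-\gamma}$ is attainable if and only if $d=O(d_n)$. The lower bound holds even if $X$ is known to be uniform on $[-1,1]^d$, $A$ is independent of $X$, and $Y$ is bounded.
\end{theorem}

For $d\gg d_n$, the upper bound uses one more correction to $\hat\beta$, given in Appendix C.1. For $s=4$, the smoothness assumed in \cite{ZLKS}, the theorem reads
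\[
\mathfrak M(n,d)\asymp n^{-1/3}+\frac{d}{n\log^{3/2}(e+d/n^{2/3})}.
\]

Theorem \ref{T1} also improves the rate in the observational setting of \cite{ZLKS}, where $d$ is fixed and both $m$ and the density of $(X,A)$ have four bounded derivatives. Suppose that $\hat m$ and $\hat p$ attain the usual uniform rates for this smoothness \cite{Stone}. These are $(\log n/n)^{4/(d+9)}$ for the functions and $(\log n/n)^{3/(d+9)}$ for their first derivatives. The product rule gives $\omega\le Ch(\log n/n)^{7/(d+9)}$. A suitable $h$ then yields the error
\[
O_p\{n^{-1/3}+(\log n/n)^{7/(d+9)}\}.
\]
This is $O_p(n^{-1/3})$ for $d\le11$, and is polynomially smaller than $n^{-3/(d+9)}$ for every $d\ge1$.

\section{Discussion and Conclusion}

In a randomized trial, a dose rule can contain on the order of $n^{(s-2)/(s-1)}$ covariates before any one coefficient becomes harder to estimate than the peak of a single curve. Beyond that point, uncertainty about the other coefficients hides the dose at which the response curve must be examined. The lower bound makes this precise by placing a narrow oscillation at the unknown dose.

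The results concern rates, and we have not studied the estimator numerically. The number of folds is constant but large, and $s$ is taken as known. For observational studies, Assumption \ref{A5} is sufficient, but we do not claim that it is necessary. Reducing the sample splitting, adapting to $s$, and finding the minimax rate when $p$ is unknown and $d$ grows are natural next problems.

\appendix

\section{Proof of Theorem \ref{T1}}

Positive constants $c,C$ may change between occurrences and never depend on $n$, $d$ or the particular law. We take $n$ large and condition on working models that satisfy Assumption \ref{A5}. Put $\epsilon=b^{s-1}$ and $\rho=b_0^\alpha$. The definitions and \eqref{band} give
\begin{equation}\label{facts}
\begin{gathered}
n^{-1/2}\le h\le b_0^{10},\qquad d/n\le h,\qquad J\le C\log n,\qquad \rho^M\le n^{-s}\le\rho h^{s-1},\\
d/(nb^3)\le\epsilon^2,\qquad h^{s-1}\le\epsilon\le C\max(h^{s-1},\epsilon_n)\le Ch.
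\end{gathered}
\end{equation}

Let $\ell(x,t)=m\{x,g(t)\}$, with derivatives taken in $t$. Then $|\ell(x,\cdot)|_s\le C$ and
\[
\nabla^qV(\beta)[v_1,\dots,v_q]=E\Big\{\ell^{(q)}(X,X^T\beta)\prod_iX^Tv_i\Big\},\qquad q\le r.
\]
By H\"older's inequality and Assumption \ref{A3}, these derivatives are bounded by $C$ in operator norm, and $\nabla^rV$ is $(s-r)$-H\"older with constant $C$. In particular, $\nabla^2V$ is $\alpha$-H\"older. By Assumption \ref{A4}, $\nabla V(\beta^*)=0$ and $H=-\nabla^2V(\beta^*)$ has eigenvalues in $[2/L,C]$.

\subsection{The Pseudo-outcomes and the Pilot}

Write $\bar\Gamma_{q,w}(x,t)=E\{\Gamma_{q,w}(O,t)\mid X=x\}$ and $\Omega=1+h^{-s}\omega$. Note that $\|\Omega(X)\|_2\le C$.

\begin{lemma}\label{L1}
For $1\le q\le r$, $h\le w\le1$ and $k\in\{2,4\}$,
\[
|\bar\Gamma_{q,w}(x,t)-\ell^{(q)}(x,t)|\le Cw^{s-q}\Omega(x),\qquad E\{|\Gamma_{q,w}(O,t)|^k\mid X\}\le Cw^{1-k(q+1)}.
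\]
Also, $|\bar\Gamma_{0,w}(x,t)-\ell(x,t)-\zeta(x,0)|\le C(w^s+h^{s-1})\Omega(x)$. If $\hat p=p$, these bounds hold for all $0<w\le1$, with $\Omega=1$.
\end{lemma}

\begin{proof}
By scaling, $|W_{q,w}|\le Cw^{-q-1}$ on $I$, and $W_{q,w}$ vanishes elsewhere. This gives the moment bounds. Direct calculation shows that $\bar\Gamma_{q,w}=\int W_{q,w}(m+\zeta)\,da$.

Let $P$ be the Taylor polynomial of degree $r$ of $m(x,\cdot)$ at $g(t)$. The projection reproduces $P$, so $\int W_{q,w}P\,da=\ell^{(q)}(x,t)$ by the chain rule. The remainder $m-P$ is at most $Cw^s$ on $I$ and contributes at most $Cw^{s-q}$.

For $q\ge1$ we have $\int W_{q,w}\,da=0$, and $\zeta(x,\cdot)$ oscillates on $I$ by at most $2(w/h)\omega(x)\le2w^s\Omega(x)$. For $q=0$ the kernel integrates to one, and the oscillation on $[0,1]$ is at most $2\omega(x)/h$.
\end{proof}

\begin{lemma}\label{L2}
$\|\hat H-H\|=O_p(\rho)$ and $\|\delta\|=O_p(\epsilon)$, uniformly over the laws considered.
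\end{lemma}

\begin{proof}
Clipping changes $\bar\Gamma_{q,b_0}$ by at most $Cb_0^{3-q}$, and $|\Gamma^\circ_{q,b_0}|\le Cb_0^{-q-2}$. The initial criterion therefore has mean $V(\beta)+E\zeta(X,0)+O(b_0^2)$. The net has at most $(Cn)^d$ points. By Hoeffding's inequality, the largest deviation from the mean is $O_p\{b_0^{-2}(d\log n/n)^{1/2}\}=O_p(b_0^2)$. Since $V$ is Lipschitz, Assumption \ref{A4} gives $\|\beta^{(0)}-\beta^*\|=O_p(b_0)$.

For a unit vector $v$, the variable $(X^Tv)^2\Gamma^\circ_{2,b_0}$ is subexponential with norm at most $Cb_0^{-4}$. Apply Bernstein's inequality on a $1/4$-net of the sphere with at most $9^d$ points. It shows that $\hat H$ is within $O_p\{b_0^{-4}(d/n)^{1/2}\}=O_p(b_0)$ of its conditional mean. That mean is within $O_p(b_0^{s-2}+b_0+b_0^\alpha)$ of $H$. This proves the first claim.

Each gradient estimate in Step 1 has bias at most $C\epsilon$ and total variance at most $Cd/(nb^3)\le C\epsilon^2$. Within distance $O_p(b_0)$ of $\beta^*$ we have $\|I_d+G\nabla^2V\|=O_p(\rho)$. By induction, the iterates stay within that distance and
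\[
\|\beta^{(i+1)}-\beta^*\|\le O_p(\rho)\|\beta^{(i)}-\beta^*\|+O_p(\epsilon).
\]
The second claim follows because $\rho^M\le\epsilon$.
\end{proof}

From now on we also condition on Step 1 and assume that
\begin{equation}\label{good}
\|\hat H-H\|\le C\rho,\qquad\|\delta\|\le C\epsilon.
\end{equation}
The probability of this event is arbitrarily close to one if $C$ is large. On it, $G$ has eigenvalues in $[c,C]$, and $\|I_d+G\nabla^2V\|\le C\rho$ on the segment from $\tilde\beta$ to $\beta^*$.

\subsection{The Multiscale Recursion}

For a random vector $Z$, let $\sd(Z)=\sup_{\|v\|=1}\Var(v^TZ)^{1/2}$. This is a seminorm, and $E\|Z\|^2\le\|EZ\|^2+d\,\sd(Z)^2$. Put $\sigma_j=(nh_j^3)^{-1/2}$.

Let $D_{q,j}$ and $T_{q,j}$ be the means of $\hat D_{q,j}$ and $\hat T_{q,j}$, and let $D_q=G\nabla^{q+1}V(\tilde\beta)/q!+1\{q=1\}I_d$. Then $\|D_0\|\le C\epsilon$, $\|D_1\|\le C\rho$ and $\|D_q\|\le C$. For $j\le J$ and fixed vectors $v_i$, Lemma \ref{L1} and Assumption \ref{A3} give
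\begin{equation}\label{basic}
\|D_{q,j}-D_q\|\le Ch_j^{s-1-q},\qquad \sd(\hat T_{q,j}[v_1,\dots,v_q])\le C\sigma_jh_j^{-q}\prod_i\|v_i\|.
\end{equation}
In particular, $\|T_{0,j}\|\le Ch_j^{s-1}$. Put $\vartheta_j=\epsilon/h_j+\rho1\{j=0\}$. For $q\ge1$ and $j\le J$,
\begin{equation}\label{node}
\|T_{q,j}\|\epsilon^q\le C\vartheta_jh_j^{s-1},\qquad(\epsilon/h_j)^q\le C\vartheta_j .
\end{equation}
The second bound follows from $\epsilon\le Ch$. The first follows from \eqref{basic} when $j\ge1$. When $j=0$, use $h_0^{s-1}=\epsilon$ together with $\|T_{1,0}\|\le C(\rho+\epsilon/b)$ and $\|T_{q,0}\|\le C$ for $q\ge2$.

Finally, put $\pi_j=1+(j-J)_+$ and $\vartheta=\epsilon/h+\rho(1+J)^r$. By \eqref{facts}, $\vartheta\le C$.

\begin{lemma}\label{L3}
For $1\le i\le M$, write $U^{(i)}(z)=\sum_{j\le J}z^j\hat T_{0,j}+\sum_{j\ge0}z^jZ_j$, where the first sum is the $q=0$ term of the last update. Then, for all $j\ge0$,
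\[
\|EZ_j\|\le C\vartheta\pi_j^Ch_j^{s-1},\qquad\sd(Z_j)\le C\vartheta\pi_j^C\sigma_j.
\]
\end{lemma}

\begin{proof}
For $i=1$, every $Z_j$ is zero. Suppose that the claim holds for $i$. Since $\sqrt d\,\sigma_0\le\epsilon$, the coefficients $u_j$ of $U^{(i)}$ satisfy
\[
\|Eu_j\|\le C\pi_j^C\epsilon2^{-(s-1)j},\quad\sd(u_j)\le C\pi_j^C\sigma_02^{3j/2},\quad(E\|u_j\|^2)^{1/2}\le C\pi_j^C\epsilon2^{3j/2}.
\]
The next $Z_j$ is a sum of terms $S=\hat T_{q,j_0}[u_{1,j_1},\dots,u_{q,j_q}]$ with $q\ge1$, $j_0\le J$ and $j_0+\dots+j_q=j$. The $q+1$ factors are independent. Hence \eqref{node} gives
\[
\|ES\|\le C\pi_j^C\|T_{q,j_0}\|\epsilon^q2^{-(s-1)(j-j_0)}\le C\pi_j^C\vartheta_{j_0}h_j^{s-1}.
\]

For the variance, condition on the $u$'s. The conditional variance is bounded by \eqref{basic}. The conditional mean is linear in each of the independent $u$'s, and we bound its variance by the Efron--Stein inequality. This gives
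\[
\sd(S)\le C\pi_j^C2^{3(j-j_0)/2}\big\{\sigma_{j_0}(\epsilon/h_{j_0})^q+\|T_{q,j_0}\|\epsilon^{q-1}\sigma_0\big\}\le C\pi_j^C\vartheta_{j_0}\sigma_j,
\]
where we used \eqref{node} and $h_{j_0}^{s-1}\le\epsilon$.

For given $q$ and $j_0$, the number of terms is at most $(1+j-j_0)^r\le\pi_j^r(1+J-j_0)^r$. Since $\epsilon/h_{j_0}=2^{-(J-j_0)}\epsilon/h$,
\[
\sum_{j_0=0}^J\vartheta_{j_0}(1+J-j_0)^r\le C\vartheta.
\]
Summing the terms completes the induction, which has a fixed number of steps.
\end{proof}

\subsection{Expansion of the Estimator}

Let $\Phi(v)=\sum_{q<r}D_{q,J}[v,\dots,v]$. By independence and multilinearity, $EU^{(i)}(1)$ is the $i$-fold iterate $\Phi^i(0)$. Put $\Delta=\delta-\Phi(\delta)$. Expanding $\nabla V(\tilde\beta+\delta)=0$ and using \eqref{basic},
\[
\|\Delta\|\le C\epsilon^{s-1}+C\sum_{q<r}h^{s-1-q}\epsilon^q\le Ch^{s-1}.
\]
The vectors $\delta$ and $\Phi^i(0)$, $i\le M$, lie in a ball of radius $C\epsilon$ about zero. On this ball, $\Phi$ has Lipschitz constant at most $C(\rho+h^{s-2}+\epsilon)\le C\rho$. Thus
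\[
\|\delta-\Delta-\Phi^{i+1}(0)\|\le C\rho\|\delta-\Phi^i(0)\|.
\]
Iterating, $\|\delta-\Delta-\Phi^M(0)\|\le C\rho\|\Delta\|+C\rho^M\epsilon\le C\rho h^{s-1}$.

For later use, allow an integer $K\ge0$ and put $\hat\beta_K=\tilde\beta+[U^{(M)}]_{J+K}$. Then
\begin{equation}\label{exp}
\hat\beta_K-\beta^*=(\hat D_{0,J}-D_{0,J})-\Delta+\mathcal Z_K,
\end{equation}
where
\[
\mathcal Z_K=\sum_{j\le J+K}(Z_j-EZ_j)-\sum_{j>J+K}EZ_j+\{\Phi^M(0)+\Delta-\delta\}.
\]
Summing the bounds of Lemma \ref{L3}, and using $s-1>1$, gives
\begin{equation}\label{err}
\|E\mathcal Z_K\|\le C(\rho+2^{-K})h^{s-1},\qquad\sd(\mathcal Z_K)\le C\vartheta4^K(nh^3)^{-1/2},
\end{equation}
with $C$ independent of $K$. Also, $\sd(\hat D_{0,J})\le C(nh^3)^{-1/2}$. Theorem \ref{T1} follows from Chebyshev's inequality with $K=0$. \qed

\section{Proof of Theorem \ref{T2}}

We work on \eqref{good}. By \eqref{facts} and the hypotheses, $\vartheta\to0$ and $h^{s-1}=o\{(nh^3)^{-1/2}\}$. Put $\xi=B^TGX\Gamma_{1,h}(O,X^T\tilde\beta)$. Equations \eqref{exp} and \eqref{err} give
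\[
B^T(\hat\beta-\beta^*)=\Pn\xi-E\xi+o_p\{(nh^3)^{-1/2}\}.
\]
By Lemma \ref{L1}, $\|E\xi\|\le C$, $E\|\xi\|^2\le Ch^{-3}$ and $E\|\xi\|^4\le Ch^{-7}$.

We next bound the variance from below. The projection reproduces linear functions, so $\int W_{1,h}(t,a)\{a-g(t)\}\,da=\dot g(t)$. By Cauchy--Schwarz, $\int W_{1,h}^2\,da\ge\dot g(t)^2h^{-3}$. For a unit vector $v$, put $y=GBv$. Conditioning on $(X,A)$ gives
\[
\Var(v^T\xi)\ge ch^{-3}E\{(X^Ty)^2\dot g(X^T\tilde\beta)^2\}.
\]
Since $\ell''$ is bounded, $E(X^Ty)^2\ge c\,y^THy\ge c$. By Assumption \ref{A3}, at least half of this expectation comes from $\{|X^T\tilde\beta|\le t_0\}$ when $t_0$ is a large constant. On that event $\dot g$ is bounded below. Hence the eigenvalues of $h^3\Var(\xi)$ lie in $[c,C]$.

The fourth-moment Lyapunov ratio is therefore $O\{(nh)^{-1}\}$, which tends to zero. Each sample second moment of $h^{3/2}\xi$ has variance of the same order, so the sample covariance is consistent in relative error. The central limit theorem and Slutsky's lemma prove the claims conditionally, uniformly on \eqref{good}. That event has probability arbitrarily close to one. \qed

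\section{Proof of Theorem \ref{T3}}

Put
\[
\Lambda=n\epsilon_n^{2s+1}=(d/d_n)^{s-1}=d\,(d/n)^{s-2}.
\]
Then $\Lambda\le d$, and $\Lambda/d\to0$ uniformly over $d\le n^{1-\eta_0}$. Also, $n^{-\gamma}=\epsilon_n^{s-1}\Lambda^{-\gamma}$. For any fixed $\Lambda_0\ge e$, the claimed rate is thus of order $n^{-\gamma}$ when $\Lambda\le\Lambda_0$, and of order $(\epsilon_n/\sqrt{\log\Lambda})^{s-1}$ otherwise.

\subsection{Upper Bound}

Take $\eta=\min\{\gamma\eta_0,1/(2s+1)\}$. Theorem \ref{T1} covers $\Lambda\le\Lambda_0$. Suppose that $\Lambda>\Lambda_0$ and take $h=\epsilon_n$. Then $h\le\epsilon\le Ch$ and $(nh^3)^{-1/2}=h^{s-1}\Lambda^{-1/2}$. Fix the constant in \eqref{good} so that this event has probability at least $7/8$, and work on it. Set
\[
k=\lfloor c_0\log\Lambda\rfloor,\qquad K=K_0k,\qquad\lambda=C_0\epsilon\sqrt k .
\]
We will choose $C_0\ge1$, the integer $K_0$, $c_0\le1$ and $\Lambda_0$ in that order. The last choice ensures $k\ge s$. Constants $C$ do not depend on $K_0$ or $c_0$. Note that $k\le d$.

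Let $v$ be the first coordinate vector. By \eqref{exp} and \eqref{err},
\begin{equation}\label{rest}
\|v^T(\hat\beta_K-\beta^*+\Delta)\|_2\le C\epsilon^{s-1}(\rho+2^{-K}+4^K\Lambda^{-1/2}).
\end{equation}
It remains to estimate $v^T\Delta$. Put $t_x=x^T\tilde\beta$ and
\[
R_x(y)=\ell'(x,t_x+\lambda y)-\sum_{q<r}\bar\Gamma_{q+1,h}(x,t_x)\frac{(\lambda y)^q}{q!}.
\]
Since $\nabla V(\beta^*)=0$, we have $v^T\Delta=E\{(v^TGX)R_X(X^T\delta/\lambda)\}$. Taylor's theorem and Lemma \ref{L1} give $|R_x(y)|\le C\lambda^{s-1}(1+|y|)^{s-1}$.

\paragraph{Polynomial approximation.}
We use three classical facts on $[-1,1]$; see \cite{DL}.
\begin{enumerate}
\item[(i)] If $f^{(r-1)}$ is $(s-r)$-H\"older with constant $N$ and $k\ge s$, some polynomial of degree at most $k$ is uniformly within $CNk^{-(s-1)}$ of $f$ (Jackson).
\item[(ii)] Let $\mathcal Vf$ average the Chebyshev partial sums of $f$ of degrees $k,\dots,2k-1$. This linear operator has supremum norm at most $3$ and fixes polynomials of degree at most $k$ (de la Vall\'ee Poussin).
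\item[(iii)] A polynomial of degree at most $2k$ that is bounded by one on $[-1,1]$ is bounded by $(2|y|)^{2k}$ for $|y|\ge1$ (Chebyshev).
\end{enumerate}
The absolute coefficients of the Chebyshev polynomial of degree $i$ sum to at most $3^i$. Each monomial coefficient of $\mathcal Vf$ is therefore bounded by $C^k\int|f|\,d\mu$, where $\mu$ is the arcsine law.

Define observable coefficients $\hat a_q(O)$ by
\[
\hat R_O(y)=\Gamma_{1,h/\sqrt k}(O,t_X+\lambda y)-\sum_{q<r}\Gamma_{q+1,h}(O,t_X)\frac{(\lambda y)^q}{q!},\qquad\mathcal V\hat R_O(y)=\sum_{q<2k}\hat a_q(O)y^q.
\]
Let $a_q(X)=E(\hat a_q\mid X)$ and $P_x(y)=\sum_qa_q(x)y^q$. By Lemma \ref{L1}, the conditional mean of $\hat R_O$ is uniformly within $C(\lambda/k)^{s-1}$ of $R_X$. The same lemma and the coefficient bound give
\begin{equation}\label{coef}
|a_q(x)|\le C^k\epsilon^{s-1},\qquad E(\hat a_q^2\mid X)\le C^kh^{-3}.
\end{equation}
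Facts (i) and (ii) give $|P_x-R_x|\le C(\lambda/k)^{s-1}$ on $[-1,1]$. With (iii) and the growth bound on $R_x$, we obtain
\[
|P_x(y)-R_x(y)|\le C(\lambda/k)^{s-1}+C\lambda^{s-1}(2|y|)^{2k},\qquad y\in\mathbb R.
\]
By Assumption \ref{A3} and \eqref{good}, we can fix $C_0$ so that $\|2X^T\delta/\lambda\|_{4k}\le1/2$. Cauchy--Schwarz then gives
\begin{equation}\label{approx}
\big|v^T\Delta-E\{(v^TGX)P_X(X^T\delta/\lambda)\}\big|\le C(\epsilon/\sqrt k)^{s-1}.
\end{equation}

\paragraph{The correction.}
Divide a new fold into $2k$ equal parts. Let $u_{i,j}$ be the vector $\hat T_{0,j}$ computed on part $i$, with the same definition when $j>J$. Since $\hat p=p$, Lemma \ref{L1} applies at every resolution, and
\[
\|Eu_{i,j}\|=\|T_{0,j}\|\le C\epsilon2^{-(s-1)j},\qquad\sd(u_{i,j})^2\le Ck8^j\epsilon^2/d .
\]
Put $Q_0=1$ and, using one more fold for the average, define
\[
Q_q(x)=\sum_{j_1+\dots+j_q\le K}\ \prod_{i=1}^q\frac{x^Tu_{i,j_i}}\lambda,\qquad\hat\Delta=\Pn\Big\{(v^TGX)\sum_{q<2k}\hat a_q(O)Q_q(X)\Big\}.
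\]
Our estimator of $\beta_1^*$ is $v^T\hat\beta_K+\hat\Delta$.

\paragraph{Bias.}
We have $\sum_{j\ge0}T_{0,j}=D_0$ and $\|D_0-\delta\|\le C\rho\epsilon$. Since $s>2$,
\[
\sum_{j_1+\dots+j_q>K}\ \prod_i\|T_{0,j_i}\|\le2^{-K}\Big(\sum_j2^j\|T_{0,j}\|\Big)^q\le2^{-K}(C\epsilon)^q.
\]
For $q<2k$ and fixed vectors $y_i$, H\"older's inequality gives $\|\prod_{i\le q}X^Ty_i\|_2\le(2L\sqrt k)^q\prod_i\|y_i\|$. It follows that
\[
\big\|E\{Q_q(X)\mid X\}-(X^T\delta/\lambda)^q\big\|_2\le C^k(2^{-K}+\rho).
\]
By \eqref{coef} and \eqref{approx},
\[
|E\hat\Delta-v^T\Delta|\le C(\epsilon/\sqrt k)^{s-1}+C^k(2^{-K}+\rho)\epsilon^{s-1}.
\]

\paragraph{Variance.}
The norm $\|X\|$ is at most twice the maximum of $|X^Ty|$ over a net of $5^d$ unit vectors. Taking moments of order $d+8k$ shows that its $L^{8k}$ norm is at most $C\sqrt d$. Hence the variable
\[
E\{(X^Tu_{i,j}/\lambda)^2\mid X\}\le\lambda^{-2}\big\{(X^TT_{0,j})^2+Ck8^j\epsilon^2\|X\|^2/d\big\}
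\]
has $L^{4k}$ norm at most $C8^j$. The parts are independent given $X$. For any set $\mathcal I$ of parts with $\sum_{i\in\mathcal I}j_i\le K$, H\"older's inequality therefore gives
\begin{equation}\label{prod}
E\Big\{(v^TGX)^2\prod_{i\in\mathcal I}(X^Tu_{i,j_i}/\lambda)^2\Big\}\le C^k8^K.
\end{equation}

Consider the term of $\hat\Delta$ with given $q,j_1,\dots,j_q$, and condition on the $u$'s. By \eqref{coef} and \eqref{prod}, its expected conditional variance is at most $C^{k+K}/(nh^3)$. Its conditional mean is linear in $u_{i,j_i}$, with coefficient $\lambda^{-1}E_X\{X\varphi_i(X)\}$, where
\[
\varphi_i(X)=(v^TGX)\,a_q(X)\prod_{i'\ne i}(X^Tu_{i',j_{i'}}/\lambda).
\]
Assumption \ref{A3} gives $\|E_X(X\varphi_i)\|^2\le CE_X\varphi_i^2$. Moreover, $\sd(u_{i,j_i})^2/\lambda^2\le C8^K/d$. By Efron--Stein, \eqref{coef} and \eqref{prod}, the variance of the conditional mean is at most $C^{k+K}\epsilon^{2(s-1)}/d$. There are at most $C^{k+K}$ terms, and $d\ge\Lambda$. Thus $\sd(\hat\Delta)\le C^{k+K}\epsilon^{s-1}\Lambda^{-1/2}$.

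Together with \eqref{rest}, these bounds show that the conditional root mean squared error is at most
\[
C(\epsilon/\sqrt k)^{s-1}+\epsilon^{s-1}\big\{C^k2^{-K}+C^k\rho+C^{k+K}\Lambda^{-1/2}\big\}.
\]
Choose $K_0$ so that the first term in braces is at most $e^{-k}$. Since $\rho\le\Lambda^{-\alpha\eta/10}$ and $\Lambda\ge e^{k/c_0}$, a small $c_0$ does the same for the other two. Chebyshev's inequality, with conditional failure probability $1/8$, proves the upper bound.

\subsection{Lower Bound}

We treat two cases with one construction.
\begin{enumerate}
\item[(a)] For any $d$, take $\tau=0$, $\theta=0$ and $h=n^{-1/(2s+1)}$.
\item[(b)] For $\Lambda>\Lambda_0$, take $\tau=c_1\epsilon_n$ and $h=c_2\tau/\sqrt{\log\Lambda}$, with small $c_1,c_2\in(0,1)$. Draw $\theta$ uniformly from $\{0\}\times\{\pm\tau/\sqrt{d-1}\}^{d-1}$.
\end{enumerate}
It suffices to prove $\mathfrak M(n,d)\ge h^{s-1}/3$ in both cases.

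\paragraph{Construction.}
Let $X$ be uniform on $[-1,1]^d$ and let $A$ be independent of $X$. With probability $1/2$, $A$ is the image under $g$ of a uniform variable on $[-2,2]$. Otherwise it is uniform on $[0,1]\setminus g([-2,2])$. Assumptions \ref{A2} and \ref{A3} hold.

Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and zero outside $[-2,2]$. Choose a real Schwartz function $\psi$ with $\psi'(0)=1$ whose Fourier transform $\hat\psi$ is supported in $\{1\le|\xi|\le2\}$. Write $u=x^T\theta$, $b_u=h+|u|^{1/(s-1)}$ and $\ell_0(t)=\chi(t)(2-t^2/2)$. Define
\begin{align*}
F_\theta(x,t)&=\ell_0(t)+u\,t\,\chi(t/b_u)\,1\{|u|\le\sqrt\tau\},\\
f_\theta(x,t)&=h^sx_1\,\chi(t)\,\psi\{(t-u-h^{s-1}x_1)/h\}.
\end{align*}
We view these as functions of the dose through $a=g(t)$, and set them to zero outside $g([-2,2])$. For a small constant $\kappa\le1/12$ and $\nu\in\{0,1\}$, define $P_{\theta,\nu}$ by
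\[
P(Y=\pm1\mid X,A)=\tfrac14(1\pm2\kappa F_\theta),\qquad P(Y=\pm2\mid X,A)=\tfrac14(1\pm\kappa\nu f_\theta).
\]
Then $m=\kappa(F_\theta+\nu f_\theta)$. Since $|u|\le b_u^{s-1}$, scaling gives $|F_\theta(x,\cdot)|_s+|f_\theta(x,\cdot)|_s\le C$ in the variable $t$. The inverse of $g$ has finite $s$-norm on $g([-3,3])$, so Assumption \ref{A1} holds.

\paragraph{Location of the optimum.}
Let $V_0(\beta)=E\ell_0(X^T\beta)$. The Paley--Zygmund inequality gives
\[
V_0(0)-V_0(\beta)\ge\tfrac12E\min\{(X^T\beta)^2,1\}\ge c\|\beta\|^2,\qquad\beta\in\Theta.
\]
Also, $-\nabla^2V_0(0)=I_d/3$ and $\nabla^2V_0$ is Lipschitz with constant $C$. Because $s>2$, the function $F_\theta+\nu f_\theta-\ell_0$ and its first two derivatives in $t$ tend to zero uniformly. The same is then true of $V-\kappa V_0$, in operator norm. Hence every maximizer of $V$ tends to zero, $V$ is uniformly strongly concave on a fixed ball about zero, and outside that ball $V$ is below its maximum by a constant. This proves Assumption \ref{A4} for large $L$.

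Put $\beta^0=\theta+\nu h^{s-1}(1,0,\dots,0)^T$. If $|u|\le\sqrt\tau$, then $|x^T\beta^0|\le b_u\le1$ and
\[
\ell'(x,x^T\beta^0)=\kappa(-x^T\beta^0+u+\nu h^{s-1}x_1)=0.
\]
In case (a) this holds for all $x$. In case (b), Hoeffding's inequality gives $P(|X^T\theta|>\sqrt\tau)\le2e^{-1/(2\tau)}$. This is smaller than every power of $1/n$, because $\tau\le n^{-\gamma\eta_0}$. Strong concavity gives $\|\beta^*-\beta^0\|\le C\|\nabla V(\beta^0)\|$, and so, uniformly in $\theta$,
\begin{equation}\label{sep}
\beta_1^*=\nu h^{s-1}+o(h^{s-1}).
\end{equation}

\paragraph{The second moment.}
Let $\bar P_\nu$ be the average of $P_{\theta,\nu}^n$ over $\theta$. Let $\mathcal D$ consist of the indices and values of the observations with $|Y|=1$. When $\nu=0$, the other observations are independent of $\theta$ given $\mathcal D$. They are also independent of each other, with the original law of $(X,A)$ and a fair sign for $Y$. The posterior $\pi_{\mathcal D}$ of $\theta$ under $\nu=0$ thus depends only on $\mathcal D$, and
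\[
\frac{d\bar P_1}{d\bar P_0}=\int\prod_{i:|Y_i|=2}\{1+\kappa\operatorname{sign}(Y_i)f_\theta(X_i,A_i)\}\,\pi_{\mathcal D}(d\theta).
\]
Put $\varrho(\theta,\theta')=E(f_\theta f_{\theta'})$. Squaring and integrating given $\mathcal D$ yields
\begin{equation}\label{chi}
\mathcal S:=E_{\bar P_0}(d\bar P_1/d\bar P_0)^2\le E\exp\{n\kappa^2|\varrho(\theta,\theta')|\},
\end{equation}
where $\theta$ and $\theta'$ are conditionally independent draws from $\pi_{\mathcal D}$. By Cauchy--Schwarz, $|\varrho|\le Ch^{2s+1}$. In case (a), a small $\kappa$ therefore gives $\mathcal S\le1.1$.

In case (b), call $\theta$ and $\theta'$ \emph{close} if they differ in fewer than $(d-1)/4$ coordinates. We show that close pairs are rare and that all other pairs have small $\varrho$.

By Bayes' rule, we may regard $\theta$ as the parameter that generated the data, and $\theta'$ as a randomized function of the data. Let $P_*$ be the law with $\theta=0$ and $\nu=0$. Since $h\le\tau$, the chi-square divergence of $P_{\theta,0}$ from $P_*$ is at most
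\[
CE(u^2b_u^3)\le C\tau^{1/\gamma}=Cc_1^{1/\gamma}d/n.
\]
If the data came from $P_*$, then $\theta'$ would be independent of $\theta$. By Hoeffding's inequality, the pair would be close with probability at most $e^{-(d-1)/8}$. A change of measure and Cauchy--Schwarz give, for small $c_1$,
\[
P(\text{close})\le\exp\{Cc_1^{1/\gamma}d-(d-1)/16\}\le e^{-d/40}.
\]
Since $nh^{2s+1}\le\Lambda=o(d)$, close pairs contribute at most $e^{-d/80}$ to \eqref{chi} for large $n$.

Now fix a pair that is not close. Removing $\chi(t)^2$ from the integral over $t$ that defines $\varrho$, and integrating over all of $\mathbb R$, changes it by $o(1/n)$. Indeed, $\psi$ decays faster than every power, $h\le n^{-\gamma\eta_0}$, and $P(|X^T\theta|>\sqrt\tau)=o(1/n)$. The coordinate $X_1$ is independent of $X^T(\theta-\theta')$, so Plancherel's identity gives
\[
|\varrho|\le Ch^{2s+1}\int|\hat\psi(\xi)|^2\,\big|Ee^{\mathrm i\xi X^T(\theta-\theta')/h}\big|\,d\xi+o(1/n).
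\]
Each coordinate in which the pair differs contributes the factor $|\sin y/y|\le e^{-c\min(y^2,1)}$, where $y=2\xi\tau/(h\sqrt{d-1})$. On the support of $\hat\psi$, the characteristic function is therefore bounded by
\[
\exp\{-c\min(\tau^2/h^2,d)\}\le\Lambda^{-2},
\]
provided $c_2$ is small and $\Lambda_0$ is large; here we used $d\ge\Lambda$. Thus $n|\varrho|\le C/\Lambda+o(1)$, and
\[
\mathcal S\le e^{C/\Lambda+o(1)}+e^{-d/80}\le1.1
\]
for large $\Lambda_0$ and $n$.

In both cases, the total variation distance between $\bar P_0$ and $\bar P_1$ is at most $\frac12\sqrt{\mathcal S-1}<1/2$. Suppose that an estimator had error at most $h^{s-1}/3$ with probability at least $3/4$ under every $P_{\theta,\nu}$. By \eqref{sep}, comparing it with $h^{s-1}/2$ would give a test between $\bar P_0$ and $\bar P_1$ whose two errors sum to at most $1/2$. This contradicts the bound on total variation. \qed

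\end{document}
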